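\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Universal Driver Sets of the Square Lattice Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering a group of target nodes from a set of driver nodes is a basic task in the control of networks.
Its energy is finite for all final states only when the output controllability Gramian is nonsingular.
Here, we ask which driver sets make this Gramian nonsingular for every finite target set, and we give the complete answer for the infinite square lattice with uniform nearest neighbor weights.
A driver set fails if and only if all but finitely many of its nodes lie on one straight line or on the mirror lines through one point, or all of its nodes lie on a lattice copy of one particular Pell hyperbola together with an axis.
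The last case has no counterpart for the heat equation in the plane.
For targets in a square box, the number of exceptional drivers is at most nine times the number of nodes in the box, which is the correct order.
In $d$ dimensions we obtain an algebraic criterion for driver sets that are Zariski dense in a hypersurface containing no diagonal mirror.
\end{abstract}

\section{INTRODUCTION}
In a large network one usually needs to control only some of the nodes \cite{gao,shirin}, and the energy this takes is a quadratic form in the inverse of the output controllability Gramian.
For infinite lattices, Klickstein and Sorrentino expressed the Gramian through modified Bessel functions \cite{ks1} and used it to study the placement of inputs \cite{ks2}.
Both papers assume that the inverse exists.
Controllability of the whole state has been characterized for finite grids with Laplacian dynamics \cite{grid} and for the infinite path \cite{wan}, and weaker forms of it hold on infinite graphs when the drivers are relatively dense \cite{munch,bourroux}.
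These results do not tell us whether a sparse set of drivers, such as a sequence of nodes along a curve, can steer a finite set of targets.

Here we call a driver set \emph{universal} if it can steer every finite target set, and we ask which sets are universal.
To our knowledge this question has not been studied.
The mirror symmetries of the lattice are an evident obstruction.
We show that the square lattice has exactly two others.
One is a straight line of any rational slope.
The other is, up to symmetries of the lattice, the hyperbola
\begin{equation}\label{eq:pell}
(a_1-a_2)^2-3(a_1+a_2-1)^2=1
\end{equation}
together with its axis $a_1=a_2$.
Drivers at all of the infinitely many nodes $(1,0),(2,0),(6,-1),(21,-5),\ldots$ of this hyperbola cannot steer a certain set of ten targets.
One more driver, anywhere off the hyperbola and its axis, makes the set universal.

The closest earlier result is the theorem of Agranovsky and Quinto \cite{aq1}.
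It states that a nonzero solution of the heat equation in $\mathbb{R}^2$ with compactly supported data can vanish on a set for all time if and only if, apart from finitely many points, the set lies on a system of concurrent lines at equal angles.
For finitely supported data in $\mathbb{R}^d$ such sets lie on cones, up to a set of codimension two \cite{aq2}; see also \cite{agr}.
From this literature we take the idea, which goes back to Lin and Pinkus \cite{lp}, of making the zero set algebraic and studying a common factor that divides a harmonic polynomial.
The lattice answer differs in both directions.
The hyperbola in Eq. \ref{eq:pell} is an obstruction only on the lattice, while the perpendicular lines $a_2=2a_1$ and $a_1=-2a_2$ are an obstruction only in the plane.

We first treat the square lattice (Theorems \ref{th:finite} and \ref{th:main}).
We then give partial results in $d$ dimensions (Theorem \ref{th:d}) and describe the consequences for the control energy of a finite lattice.

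\section{BACKGROUND}
\subsection{Lattice Graphs}
The nodes of the $d$-dimensional lattice are the points $a\in\mathbb{Z}^d$, and we write $a\sim b$ for nodes at distance one.
Let $Q_R=\{-R,\ldots,R\}^d$.
For $d=2$ we use the following terms.
A \emph{diagonal} is a line of slope $\pm1$ through a node.
A \emph{mirror} is a diagonal, or a horizontal or vertical line through a node.
A \emph{star} is the union of the four mirrors through a node, or of the two mirrors through the center of a unit square.
A \emph{Pell set} is the image under a symmetry of the lattice of
\begin{equation}\label{eq:Pi}
\begin{gathered}
\Pi=\{a\in\mathbb{Z}^2:\ \eta(\eta^2-3\xi^2-1)=0\},\\
\xi=a_1+a_2-1,\qquad \eta=a_1-a_2 .
\end{gathered}
\end{equation}

\subsection{Output Controllability}
Fix $p,s,t_f>0$ and a set $\mathcal{D}\subseteq\mathbb{Z}^d$ of driver nodes, which may be infinite.
The states obey
\begin{equation}
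\dot x_a=-px_a+s\sum_{b\sim a}x_b+u_a(t),\qquad u_a=0\ \text{ for } a\notin\mathcal{D}.
\end{equation}
We say that $\mathcal{D}$ \emph{controls} a finite target set $\mathcal{T}$ if the output Gramian $W_{\mathcal{T}}$, the block of the controllability Gramian at time $t_f$ indexed by $\mathcal{T}$, is nonsingular.
For a real vector $g$ supported on $\mathcal{T}$, the formula of \cite{ks1} gives
\begin{equation}\label{eq:gram}
\begin{aligned}
g^TW_{\mathcal{T}}\,g&=\sum_{a\in\mathcal{D}}\int_0^{t_f}e^{-2p\tau}F_g(a,s\tau)^2\,d\tau,\\
F_g(a,t)&=\sum_b g_b\prod_{k=1}^d I_{a_k-b_k}(2t),
\end{aligned}
\end{equation}
where $I_\nu$ is the modified Bessel function of the first kind.
We call $a$ \emph{stationary} for $g$ if $F_g(a,t)=0$ for all $t$, and we write $\mathcal{S}(g)$ for the set of stationary nodes.
As $F_g$ is entire in $t$, the set $\mathcal{D}$ fails to control $\mathcal{T}$ exactly when $\mathcal{D}\subseteq\mathcal{S}(g)$ for some $g\neq0$ supported on $\mathcal{T}$.
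This does not depend on $p$, $s$ or $t_f$.
The kernel of $W_{\mathcal{T}}$ is an intersection of one subspace for each driver, so if $\mathcal{D}$ controls $\mathcal{T}$, then at most $|\mathcal{T}|$ of its nodes already do.

We identify $g$ with the Laurent polynomial $\sum_b g_bz^b$, denote the coefficient of $z^a$ by $[z^a]$, and define
\begin{equation}
f=\sum_{k=1}^d(z_k+z_k^{-1}),\quad \theta_k=z_k\frac{\partial}{\partial z_k},\quad w_k=\theta_kf=z_k-z_k^{-1}.
\end{equation}
The generating function of the $I_n$ gives $F_g(a,t)=[z^a]\,ge^{tf}$.
Hence $a$ is stationary if and only if $[z^a]\,gf^n=0$ for all $n\ge0$.
For a polynomial $H$, the operator $H(\theta)$ multiplies the coefficient of $z^a$ by $H(a)$.

\subsection{Modified Bessel Functions}
All Bessel functions below have argument $2t$, and $\mathcal{I}=\sqrt{-1}$.
We need four properties; see \cite{watson} for the classical facts in the first three.
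\begin{enumerate}
\item $I_\nu=\sum_{j\ge0}t^{\nu+2j}/(j!\,\Gamma(\nu+j+1))$.
For integer $n$, the function $I_n=I_{-n}$ vanishes to order exactly $|n|$ at $t=0$.
\item $I_{\nu-1}-I_{\nu+1}=(\nu/t)I_\nu$, and $\nu\mapsto I_{-\nu}$ satisfies the same recurrence.
For $v_\nu=(I_\nu,I_{\nu-1})^T$ it reads
\[
v_{\nu+1}=M_\nu v_\nu,\qquad M_\nu=\begin{pmatrix}-\nu/t&1\\1&0\end{pmatrix}.
\]
\item $I_1/I_0$ has infinitely many poles, so it is not algebraic.
Thus $I_0^2$, $I_0I_1$ and $I_1^2$ are linearly independent over $\mathbb{C}(t)$.
\item (Siegel and Kolchin \cite{kolchin}.) Let $\nu_1,\ldots,\nu_d$ be complex, with $\nu_k-\frac12\notin\mathbb{Z}$ and $\nu_j\pm\nu_k\notin\mathbb{Z}$ for $j\ne k$.
Then the $2d$ functions $I_{\nu_k},I'_{\nu_k}$ are algebraically independent over $\mathbb{C}(t)$.
Since $I_{\nu\pm1}=I'_\nu\mp(\nu/2t)I_\nu$, each $I'_{\nu_k}$ may be replaced by $I_{\nu_k+1}$ or $I_{\nu_k-1}$.
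\end{enumerate}
Property 4 is used only for Theorem \ref{th:d}.

\section{RESULTS}
Let $g\ne0$ be real and supported on $Q_R$.
Iterating property 2 writes $I_{\nu-j}$ as a combination of $I_\nu$ and $I_{\nu-1}$.
The coefficients are Lommel polynomials, of degree at most $|j|$ in each of $\nu$ and $1/t$.
Therefore
\begin{equation}\label{eq:reduce}
F_g(a,t)=\sum_{\sigma\in\{0,1\}^d}\Phi_\sigma(a,1/t)\prod_{k=1}^dI_{a_k-\sigma_k},
\end{equation}
where the real polynomials $\Phi_\sigma$ depend linearly on $g$ and have degree at most $dR$ in $a$ and at most $dR$ in $1/t$.
Let $\mathcal{P}_g$ be the list of the $2^d(dR+1)$ coefficients of powers of $1/t$ in the $\Phi_\sigma$.
These are polynomials in $a$, not all zero, and a node at which they all vanish is stationary.

Suppose that a polynomial $H$ of degree $m\ge1$, with top homogeneous part $H_m$, divides every member of $\mathcal{P}_g$.
Define a Laurent polynomial $q(z,t)$ by
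\[
qe^{tf}=\sum_\sigma(\Phi_\sigma/H)(\theta,1/t)\,[z^\sigma e^{tf}].
\]
Then Eq. \ref{eq:reduce} says that
\begin{equation}\label{eq:q}
H(\theta)[qe^{tf}]=ge^{tf},\quad\text{that is,}\quad H(\theta+tw)\,q=g .
\end{equation}
The operator $H(\theta+tw)$ raises the top power of $t$ by exactly $m$ and multiplies its coefficient by $H_m(w)\ne0$.
So $q$ is a finite sum $\sum_{j\ge m}q_j(z)t^{-j}$, and $g=H_m(w)q_m$.
We multiply the first form of Eq. \ref{eq:q} by $e^{-\lambda t}$ and take the coefficient of $t^{-1}$.
This shows that $H(\theta)$ annihilates
\begin{equation}\label{eq:res}
\sum_{j\ge m}q_j\,\frac{(f-\lambda)^{j-1}}{(j-1)!}=\frac{(f-\lambda)^{m-1}}{(m-1)!}\,\kappa(z,\lambda),
\end{equation}
where $\kappa$, defined by this equation, is a Laurent polynomial in $z$ and a polynomial in $\lambda$.
We have obtained
\begin{gather}
H(\theta)\left[(f-\lambda)^{m-1}\kappa\right]=0,\qquad\kappa\ne0,\label{eq:key}\\
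g=H_m(w)\,\kappa(z,f).\label{eq:g}
\end{gather}
In words, the zero set of $H$ contains the support of a nonzero multiple of $(f-\lambda)^{m-1}$.
Both equations are preserved when a symmetry of the lattice is applied to $g$, $H$ and $\kappa$ together.

The derivation can be reversed.
Given a solution of Eq. \ref{eq:key}, define $q\neq0$ by Eq. \ref{eq:res}.
Then $H(\theta+tw)q=\sum_{j\ge0}r_jt^{-j}$ is nonzero, and the same coefficient of $t^{-1}$ gives $\sum_{j\ge1}r_j(f-\lambda)^{j-1}/(j-1)!=0$.
Hence $r_j=0$ for $j\geq1$, and Eq. \ref{eq:q} holds with $g=r_0\ne0$.
\emph{Every node on $H=0$ is then stationary for this $g$}, and for its real and imaginary parts.

\subsection{Two-Dimensional Lattice}
Let $d=2$.
We will often substitute $z_1=XY$ and $z_2=X/Y$, so that $z^a=X^{a_1+a_2}Y^{a_1-a_2}$.
With $C_X=X+X^{-1}$, $S_X=X-X^{-1}$, and the same notation for $Y$,
\begin{equation}\label{eq:XY}
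f=C_XC_Y,\quad w_1+w_2=S_XC_Y,\quad w_1-w_2=C_XS_Y .
\end{equation}

\subsubsection{Stationary nodes and diagonals}
We begin by locating the stationary nodes that are not common zeros of $\mathcal{P}_g$.
Arranging the $\Phi_\sigma$ in a $2\times2$ matrix, Eq. \ref{eq:reduce} becomes $F_g=v_{a_1}^T\Phi\,v_{a_2}$.
We have $v_{a_2}=Mv_{a_1}$, where $M$ is a product of $|a_2-a_1|$ matrices $M_\nu^{\pm1}$.
Likewise $v_{a_1}$ is the image of $v_0=(I_0,I_1)^T$ under a matrix invertible over $\mathbb{C}(t)$.
By property 3, the node $a$ is therefore stationary if and only if $\Phi M$ is antisymmetric, that is,
\begin{equation}\label{eq:anti}
\Phi(a,1/t)=\begin{pmatrix}0&r\\-r&0\end{pmatrix}M^{-1}
\end{equation}
for a polynomial $r$ in $1/t$.
Since $\det M=\pm1$, the matrices $M$ and $M^{-1}$ have the same degree in $1/t$.
The vector $v_n$ vanishes at $t=0$ to order $|n|$ or $|n|-1$, so this degree is at least $\big||a_1|-|a_2|\big|-1$.
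If it exceeds $2R$, Eq. \ref{eq:anti} forces $r=0$.
We conclude:

\smallskip
\noindent\textbf{(A)} \emph{A stationary node is a common zero of $\mathcal{P}_g$, or lies on a diagonal $a_2=\pm a_1+k$ with $|k|\le2R+1$.}
\smallskip

Along the diagonal $a_2=a_1+k$, the entries of $\Phi M$ are polynomials in $a_1$ of degree at most $2R+|k|$.
If more than $2R+|k|$ of its nodes are stationary, then all of them are.
In that case translate the diagonal to $a_1=a_2$.
By Eq. \ref{eq:XY}, the coefficient of $Y^0$ in $gC_Y^n$ vanishes for every $n\ge0$.
The powers of $C_Y$ span all the $Y^j+Y^{-j}$, so $g$ is odd under $Y\mapsto1/Y$.
Diagonals of the other slope are handled by the reflection $a_1\mapsto-a_1$.
Thus:

\smallskip
\noindent\textbf{(B)} \emph{If a diagonal $a_2=\pm a_1+k$ has more than $2R+|k|$ stationary nodes, then $g$ is odd under reflection in it.}
\smallskip

\subsubsection{The degree of a common factor}
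Next, let a real polynomial $H$ of degree $m\ge2$ satisfy Eq. \ref{eq:key}.
We expand this equation at the maximum $z^0=(1,1)$ of $f$ on the torus and at the saddle $z^0=(1,-1)$.
Let $\lambda^0=f(z^0)$, which is $4$ or $0$.
Divide $\kappa$ by the largest possible power of $\lambda-\lambda^0$, then set $\lambda=\lambda^0$ and $z_k=z^0_ke^{y_k}$.
Now $\theta_k=\partial/\partial y_k$ and $f-\lambda^0=\alpha\beta+O(|y|^4)$, where $\alpha,\beta=y_1\pm\mathcal{I}y_2$ at the maximum and $\alpha,\beta=y_1\pm y_2$ at the saddle.

The lowest nonzero homogeneous part of $(f-\lambda^0)^{m-1}\kappa$ is divisible by $(\alpha\beta)^{m-1}$, so it has the form
\[
\sum_{j=m-1}^{n-m+1}\psi_j\frac{\alpha^j\beta^{n-j}}{j!\,(n-j)!},\qquad n\ge2m-2 .
\]
It is annihilated by $H_m(\partial_y)=\sum_{i=0}^m\gamma_i\partial_\alpha^{m-i}\partial_\beta^i$.
This means that $\sum_i\gamma_i\psi_{l-i}=0$ for $m\le l\le n$.
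Consequently only the two extreme terms survive in the product
\[
\Big(\sum_i\gamma_iU^{m-i}V^i\Big)\Big(\sum_j\psi_jU^{n-m+1-j}V^{j-m+1}\Big),
\]
which is therefore a nonzero combination of $U^{n-m+2}$ and $V^{n-m+2}$.
Returning to the original variables, $H_m$ divides two nonzero forms
\begin{gather}
c_1(a_1-\mathcal{I}a_2)^{N}+c_2(a_1+\mathcal{I}a_2)^{N},\label{eq:harm}\\
c_3(a_1+a_2)^{N'}+c_4(a_1-a_2)^{N'}.\label{eq:wave}
\end{gather}
Being real, $H_m$ divides the real and imaginary parts of Eq. \ref{eq:harm}, one of which is a nonzero real harmonic form.
So $H_m$ vanishes on $m$ distinct real lines, and they meet at rational multiples of $\pi$.
The form in Eq. \ref{eq:wave} vanishes on at most two real lines.
If there are two, they are $a_1-a_2=\pm\rho(a_1+a_2)$ with $\rho>0$.

Hence $m=2$.
The reflection $a_2\mapsto-a_2$ replaces $\rho$ by $1/\rho$, so up to this reflection and a constant factor,
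\begin{equation}\label{eq:conic}
H=\eta^2-\rho^2\xi^2-c,\qquad\rho\ge1,\quad\arctan\rho\in\pi\mathbb{Q},
\end{equation}
where now $\xi=a_1+a_2-\xi_0$ and $\eta=a_1-a_2-\eta_0$, with $\xi_0,\eta_0,c$ real.

The numbers $\xi_0$ and $\eta_0$ are integers.
Indeed, at $\lambda^0=0$ we obtained a nonzero multiple of $f=z_1^{-1}(1+z_1z_2)(1+z_1/z_2)$ supported on $H=0$.
The part of it on any line of slope $1$ is a multiple of $1+z_1z_2$, so it is not a single monomial.
Thus the conic contains two distinct nodes with the same $\eta$.
Their values of $a_1+a_2$ have the same parity and have mean $\xi_0$.
The argument for $\eta_0$ is the same.

\subsubsection{The possible conics}
If $(\rho,c)=(1,0)$, then $H$ is a multiple of $(a_1-b_1)(a_2-b_2)$ with $b_1+b_2=\xi_0$.
As the conic contains a node, $b$ is a node.
We call this conic a \emph{cross}, and from now on assume $(\rho,c)\ne(1,0)$.

Let $\mathcal{M}$ be the set of all multiples
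\[
\Psi=\sum\Psi_{\xi,\eta}(\lambda)X^\xi Y^\eta
\]
of $C_XC_Y-\lambda$ in $\mathbb{C}[X^{\pm1},Y^{\pm1},\lambda]$ whose exponents satisfy $\eta^2-\rho^2\xi^2=c$.
It contains $X^{-\xi_0}Y^{-\eta_0}(f-\lambda)\kappa\neq0$.
It is a $\mathbb{C}[\lambda]$-module invariant under $X\mapsto1/X$, so each of its elements is the sum of an even and an odd one.

Take any nonzero even or odd $\Psi\in\mathcal{M}$ and keep its terms of highest total degree in $X$ and $\lambda$.
By the symmetry, only exponents $\xi\ge0$ remain; call their set $\Xi$ and let $n=\max\Xi$.
Apart from a power of $\lambda$, the coefficient of $X^\xi$ for $\xi\in\Xi$ is a nonzero combination $B_\xi$ of $Y^{\eta(\xi)}$ and $Y^{-\eta(\xi)}$, where $\eta(\xi)=\sqrt{\rho^2\xi^2+c}$ is an integer.
The terms we kept form a multiple of $XC_Y-\lambda$.
Setting $X=1$ and $\lambda=C_Y$ gives
\begin{equation}\label{eq:corner}
\sum_{\xi\in\Xi}C_Y^{\,n-\xi}B_\xi=0 .
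\end{equation}

We draw two conclusions from Eq. \ref{eq:corner}.
First, $B_n$ has at most a simple zero at $Y=\mathcal{I}$, so it is not divisible by $C_Y^2$.
Hence $n-1\in\Xi$.
Second, the largest absolute value of an exponent of $Y$ in the term with index $\xi$ is $n+\delta(\xi)$, where $\delta(\xi)=\eta(\xi)-\xi$.
Hence the maximum of $\delta$ on $\Xi$ is attained at least twice.

If $c\le0$, then $\delta$ is strictly increasing on its domain in $\xi\ge0$, which contradicts the second conclusion.
So $c>0$ and $\delta$ is strictly convex.
By the first conclusion, $\rho^2=(\eta(n)^2-\eta(n-1)^2)/(2n-1)$ is rational, and so is
\[
\cos(2\arctan\rho)=\frac{1-\rho^2}{1+\rho^2}\in(-1,0].
\]
The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ \cite{niven}, so $\rho^2$ is $1$ or $3$.
The integer $\eta(n)-\eta(n-1)$ lies strictly between $0$ and $\rho<2$, so it equals $1$ and $\delta(n-1)=\delta(n)$.
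By strict convexity $\delta$ decreases strictly on $[0,n-1]$, and the second conclusion now gives $\Xi=\{n-1,n\}$.

Eq. \ref{eq:corner} has become $B_n=-C_YB_{n-1}$.
Write $B_{n-1}=\beta_1Y^{l}+\beta_2Y^{-l}$ with $l=\eta(n-1)\ge1$.
Since $B_n$ contains only $Y^{\pm(l+1)}$, we need $\beta_1Y^{l-1}+\beta_2Y^{1-l}=0$.
Thus $l=1$ and $\beta_2=-\beta_1\neq0$.
The equations $\rho^2(n-1)^2+c=1$ and $\rho^2n^2+c=4$ then yield
\begin{equation}
n=1,\qquad c=1,\qquad\rho^2=3 .
\end{equation}

The same argument determines $\mathcal{M}$.
It shows that every nonzero even or odd element has $\Psi_{0,1}\ne0$ and $\Psi_{1,2}\ne0$.
The first of these rules out odd elements.
The module contains
\[
\Psi^*=S_Y(f-\lambda)=C_X(Y^2-Y^{-2})-\lambda S_Y,
\]
and the second shows that $\Psi-\Psi_{1,2}\Psi^*=0$ for every $\Psi\in\mathcal{M}$.

Every integer solution of $\eta^2-3\xi^2=1$ has $\xi+\eta$ odd.
As the conic contains a node, $\xi_0+\eta_0$ is odd, and after a translation $(\xi_0,\eta_0)=(1,0)$.
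Then $\kappa=\phi(\lambda)XS_Y=\phi(\lambda)(z_1-z_2)$ for a polynomial $\phi$.
With Eq. \ref{eq:g} we conclude:

\smallskip
\noindent\textbf{(C)} \emph{If a real common factor of $\mathcal{P}_g$ has degree at least two, then either it defines a cross, or up to a symmetry of the lattice $g=\phi(f)\,g^*$ for a nonzero polynomial $\phi$, where}
\begin{equation}\label{eq:gstar}
g^*=(z_1-z_2)(w_1^2+4w_1w_2+w_2^2).
\end{equation}

\subsubsection{The Pell set}
We now compute the stationary set of $g^*$, with $\xi,\eta$ as in Eq. \ref{eq:Pi}.
For $D=Y\,d/dY$ we have $DC_Y=S_Y$ and $DS_Y=C_Y$, so
\[
\begin{aligned}
(D^2-N)C_Y^N&=N(N-1)C_Y^{N-2}S_Y^2,\\
(D^3-(3N-2)D)C_Y^N&=N(N-1)(N-2)C_Y^{N-3}S_Y^3,
\end{aligned}
\]
and similarly for $X$.
For each $n\geq0$,
\[
\eta(\eta^2-3\xi^2-1)=[\eta^3-(3n+7)\eta]-3\eta[\xi^2-(n+2)].
\]
Multiply the coefficient of $X^\xi Y^\eta$ in $C_X^{n+2}C_Y^{n+3}$ by this quantity.
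By the identities above, the result is
\[
(n+1)(n+2)(n+3)\,f^nS_Y(C_X^2S_Y^2-3S_X^2C_Y^2).
\]
Multiplying by $X$ and using Eq. \ref{eq:XY} and $XC_Y=z_1+z_2$, we find
\begin{equation}\label{eq:exact}
[z^a]\,g^*f^n=-\frac{\eta(\eta^2-3\xi^2-1)\;[z^a](z_1+z_2)f^{n+2}}{2(n+1)(n+2)(n+3)} .
\end{equation}
The coefficient on the right counts walks, and for each node $a$ it is positive for some $n$.
Therefore $\mathcal{S}(g^*)=\Pi$.

The factor $\phi(f)$ in (C) does not change this set.
The numbers $[z^a]\,g^*f^n$ are the moments of a measure $\omega$ on $[-4,4]$, namely the image under $f$ of $z^{-a}g^*$ times Haar measure on the torus $|z_1|=|z_2|=1$.
It has no atoms, as the level sets of $f$ are null.
The node $a$ is stationary for $\phi(f)g^*$ exactly when $\phi\,\omega=0$, that is, when $\omega=0$.
Hence:

\smallskip
\noindent\textbf{(D)} \emph{$\mathcal{S}(\phi(f)g^*)=\Pi$ for every nonzero polynomial $\phi$.}
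\smallskip

\subsubsection{The shape of a stationary set}
Let $H$ be the greatest common divisor of $\mathcal{P}_g$, which we may take to be real.
Its cofactors have degree at most $2R$ and no common factor, so by B\'ezout's theorem they have at most $4R^2$ common zeros.
Let $\mathcal{K}$ be the set of diagonals in which $g$ is odd.
Two parallel reflections would make $g$ periodic, so $\mathcal{K}$ has at most one diagonal of each slope and lies in a star.
By (A) and (B), the number of stationary nodes that lie neither on $H=0$ nor on a member of $\mathcal{K}$ is at most
\begin{equation}\label{eq:count}
4R^2+2(4R+3)(4R+1)<9(2R+1)^2 .
\end{equation}

By (C) and (D), either $\mathcal{S}(g)$ is a Pell set, or the zero set of $H$ is empty, a line, or a cross.
If this zero set contains at most one node, we add that node to the count in Eq. \ref{eq:count}, and what remains lies in $\mathcal{K}$.
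If it is a diagonal, then it belongs to $\mathcal{K}$ by (B).
In the remaining cases, its lines are precisely the non-diagonal lines that carry infinitely many stationary nodes.
Reflection in a member of $\mathcal{K}$ preserves $\mathcal{S}(g)$, so it permutes these lines, and it fixes none of them.
For a single line, $\mathcal{K}$ must then be empty.
For a cross, the members of $\mathcal{K}$ pass through its center, so the cross and $\mathcal{K}$ lie in one star.
With Eq. \ref{eq:gram}, this proves our first theorem, in which $\mathcal{D}$ may be finite or infinite.

\begin{theorem}\label{th:finite}
Suppose that $\mathcal{D}\subseteq\mathbb{Z}^2$ fails to control a target set contained in $Q_R$.
Then $\mathcal{D}$ is contained in a Pell set, or all but at most $9(2R+1)^2$ of its nodes lie on one line or in one star.
\end{theorem}

The order $R^2$ cannot be lowered.
By Eq. \ref{eq:reduce}, $4(2R+1)$ linear conditions on $g$ suffice to make a given node stationary.
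Let $r=\lfloor R/32\rfloor\ge1$.
The two outer layers of $Q_r$ have fewer than $16r$ nodes, so they are stationary for some $g\ne0$ supported on $Q_R$.
Since $\partial_tF_g(a,t)=\sum_{b\sim a}F_g(b,t)$, a stationary node with three stationary neighbors has a fourth.
Working row by row, all of $Q_r$ is stationary.
A line, a star or a Pell set contains only $O(r)$ of these $(2r+1)^2$ nodes.

\subsubsection{Lines and stars}
It remains to show that a line or a star is an obstruction even after finitely many nodes are added.
Each added node costs $O(R)$ linear conditions.
So it is enough to find, for large $R$, a space of vectors $g$ supported on $Q_R$, of dimension at least a positive constant times $R^2$, for which the line or star is stationary.

For a star, take all $g$ that are odd in each of its mirrors.
The reflections generate a group of order at most eight, and each free orbit in $Q_R$ contributes one dimension.
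This also covers finite sets, and hence lines with at most one node.

Any other line can be translated to pass through $0$ and a node $h\ne0$.
For $i,j\ge0$ let
\begin{equation}\label{eq:line}
g=(h_2w_1-h_1w_2)\,z^{ih}f^j .
\end{equation}
Then $gf^n$ is a constant multiple of $(h_2\theta_1-h_1\theta_2)[z^{ih}f^{j+n+1}]$, whose coefficients vanish on the line.
The case $i=j=0$ is a form of Vohwinkel's identity for lattice Green functions \cite{lw}.
The functions $z^h$ and $f$ have nonzero Jacobian, so the vectors in Eq. \ref{eq:line} are linearly independent.
They are supported on $Q_R$ whenever $i$ and $j$ are below a fixed small multiple of $R$, which gives the required dimension.
Together with (D) and Theorem \ref{th:finite}, this completes the classification.

\begin{theorem}\label{th:main}
A set $\mathcal{D}\subseteq\mathbb{Z}^2$ fails to be universal if and only if one of the following holds:
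\begin{enumerate}
\item all but finitely many of its nodes lie on one straight line;
\item all but finitely many of its nodes lie in one star;
\item all of its nodes lie in one Pell set.
\end{enumerate}
\end{theorem}

\subsection{$d$-dimensional Lattice}
Let $d\ge2$, and let $\overline{\mathcal{D}}$ be the Zariski closure of $\mathcal{D}$ in $\mathbb{C}^d$.
By a \emph{diagonal mirror} we mean a hyperplane $a_j\pm a_k=l$ with $j\ne k$ and $l\in\mathbb{Z}$.

Suppose first that $\dim\overline{\mathcal{D}}\le d-2$.
Polynomials of degree at most $dR$ restrict to a space of dimension $O(R^{d-2})$ on $\overline{\mathcal{D}}$.
Making $\mathcal{P}_g$ vanish there imposes $O(R^{d-1})$ linear conditions on $(2R+1)^d$ unknowns, so $\mathcal{D}$ is not universal.
The continuum version of this fact is known; see \cite[Sec. 4]{agr}.

Now suppose that $\mathcal{D}\subseteq\mathcal{S}(g)$.
Let $Z$ be an irreducible component of $\overline{\mathcal{D}}$ that lies in no diagonal mirror.
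We show that $\mathcal{P}_g$ vanishes on $Z$.
For some signs $\epsilon_k=\pm1$, the nodes of $\mathcal{D}\cap Z$ with all $\epsilon_ka_k\ge0$ are Zariski dense in $Z$.
For complex $a$ and $t>0$ define
\begin{equation}\label{eq:ext}
\begin{aligned}
F(a,t)&=\sum_bg_b\prod_kI_{\epsilon_k(a_k-b_k)}\\
&=\sum_\sigma\Phi_\sigma(a,1/t)\prod_kI_{\epsilon_k(a_k-\sigma_k)} .
\end{aligned}
\end{equation}
The two sums agree by property 2, and $F=F_g$ at nodes.
By property 1, $F=t^{\epsilon\cdot a}\sum_nc_n(a)t^n$, where each $c_n$ is a polynomial divided by $\prod_k\Gamma(\epsilon_ka_k+L_n)$ for some integer $L_n\ge1$.
These Gamma factors are finite on our dense set of nodes, so the polynomials vanish there, and $F=0$ on all of $Z$.

None of the countably many hyperplanes excluded in property 4 contains $Z$, because $Z$ contains nodes and lies in no diagonal mirror.
The points of $Z$ off these hyperplanes are therefore dense in $Z$.
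At such a point the $2^d$ products in the second line of Eq. \ref{eq:ext} are linearly independent over $\mathbb{C}(t)$, so every $\Phi_\sigma$ vanishes.
Hence $\mathcal{P}_g$ vanishes on $Z$.

If $Z=\mathbb{C}^d$, this forces $g=0$.
If $\overline{\mathcal{D}}$ is the zero set of a squarefree $H$ and contains no diagonal mirror, it shows that $H$ divides every member of $\mathcal{P}_g$.
Eq. \ref{eq:key} and its converse then give the following.

\begin{theorem}\label{th:d}
Let $\mathcal{D}\subseteq\mathbb{Z}^d$ with $d\ge2$.
It is universal if $\overline{\mathcal{D}}=\mathbb{C}^d$, and it is not universal if $\dim\overline{\mathcal{D}}\le d-2$.
Suppose that $\overline{\mathcal{D}}$ is the zero set of a squarefree polynomial $H$ of degree $m\geq1$ and contains no diagonal mirror.
Then $\mathcal{D}$ fails to be universal if and only if $H(\theta)$ annihilates a nonzero multiple of $(f-\lambda)^{m-1}$ in $\mathbb{C}[z_1^{\pm1},\ldots,z_d^{\pm1},\lambda]$.
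\end{theorem}

We do not classify the solutions of Eq. \ref{eq:key} for $d\ge3$, but two families are easy to verify.
Since $\theta_jw_k=0$ for $j\ne k$, any product of $m$ distinct $\theta_k$ annihilates $(f-\lambda)^{m-1}$.
So $\kappa=1$ works for every homogeneous $H$ of degree at most one in each variable.
These cones generalize the line and the cross.

For the second family take $\kappa=\prod_{j<k}(z_j-z_k)$.
The product $(f-\lambda)\kappa$ is antisymmetric, so no exponent vector in it has two equal entries.
Its exponents are thus the permutations of $(0,1,\ldots,d-1)$, of $(0,1,\ldots,d-2,d)$ and of $(-1,1,\ldots,d-1)$.
With $\tilde a_k=a_k-(d-1)/2$, all of them lie on the hyperboloid
\begin{equation}\label{eq:hyperboloid}
\sum_{k=1}^d\tilde a_k^2-d\Big(\sum_{k=1}^d\tilde a_k\Big)^2=\frac{d(d^2-1)}{12}.
\end{equation}
Therefore no set of nodes on this hyperboloid is universal.
For $d=2$, Eq. \ref{eq:hyperboloid} is Eq. \ref{eq:pell}.

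\section{AN EXAMPLE}
\subsection{Drivers on the Pell Hyperbola}
The vector $g^*$ in Eq. \ref{eq:gstar} has ten nonzero entries.
Write $y_{i,j}=x_{(i,j)}-x_{(j,i)}$.
If the lattice starts at rest and all drivers lie in $\Pi$, then for all inputs and all times
\begin{equation}\label{eq:ten}
y_{3,0}+y_{1,-2}+3y_{2,1}+3y_{0,-1}-4y_{2,-1}=0 .
\end{equation}
As a check, take the driver $(6,-1)$.
The numbers of six-step walks from it to the five nodes named in Eq. \ref{eq:ten} are $90$, $6$, $15$, $1$ and $36$, and there are none to their mirror images.
Indeed $90+6+45+3-144=0$.

A hyperbola meets each line, each star and each other hyperbola in finitely many points.
By Theorem \ref{th:main}, the nodes of Eq. \ref{eq:pell} together with the single node $(3,0)$ are therefore universal.
So are the nodes of the hyperbola with right-hand side $13$ in place of $1$, every infinite set of nodes on the parabola $a_2=a_1^2$, and the nodes on the two lines $a_2=2a_1$ and $a_1=-2a_2$.

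\subsection{Energy on a Finite Lattice}
Fix finite sets $\mathcal{D},\mathcal{T}\subseteq Q_r\subset\mathbb{Z}^2$ and run the same dynamics on the finite lattice $Q_L$.
Let $\mu_{\min}$ be the smallest eigenvalue of its output Gramian, so that the largest energy of a unit control action is $1/\mu_{\min}$.
A walk between nodes of $Q_r$ that leaves $Q_L$ has at least $2(L+1-r)$ steps.
For $t\le t_f$, the relevant entries of the finite and infinite matrix exponentials therefore differ by at most
\[
\varepsilon_L=\sum_{n\ge2(L+1-r)}\frac{(4st_f)^n}{n!}=e^{-(2+o(1))L\log L}.
\]
If $\mathcal{D}$ controls $\mathcal{T}$ on the infinite lattice, then $\mu_{\min}$ tends to a positive limit as $L\to\infty$, in agreement with the computations in \cite{ks1}.
Otherwise, testing the finite Gramian on a unit vector in the kernel of $W_{\mathcal{T}}$ gives $\mu_{\min}\le|\mathcal{D}||\mathcal{T}|t_f\varepsilon_L^2$.
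For the ten targets in Eq. \ref{eq:ten} and any fixed finite set of drivers in $\Pi$, the worst-case energy is thus infinite or at least $e^{(4-o(1))L\log L}$, although the distances between drivers and targets do not change with $L$.

\section{CONCLUSION}
We have determined all universal driver sets of the square lattice with uniform weights.
Mirror symmetry accounts for only one of the three obstructions.
Lines and stars remain obstructions when finitely many drivers are added, whereas a Pell set does not tolerate a single additional driver.
All of the non-diagonal obstructions arise from Eq. \ref{eq:key}, which requires a curve to carry the support of a multiple of a power of $f-\lambda$.
The same equation decides the question for the hypersurfaces covered by Theorem \ref{th:d}, and listing its solutions for $d\ge3$ remains open.

\begin{thebibliography}{99}
\bibitem{gao} J. Gao, Y.-Y. Liu, R. M. D'Souza, and A.-L. Barab\'asi, ``Target control of complex networks,'' \emph{Nat. Commun.}, vol. 5, 5415, 2014.
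\bibitem{shirin} I. Klickstein, A. Shirin, and F. Sorrentino, ``Energy scaling of targeted optimal control of complex networks,'' \emph{Nat. Commun.}, vol. 8, 15145, 2017.
\bibitem{ks1} I. Klickstein and F. Sorrentino, ``Control energy of lattice graphs,'' arXiv:1808.05554, 2018.
\bibitem{ks2} I. Klickstein and F. Sorrentino, ``Optimal input placement in lattice graphs,'' arXiv:1808.07750, 2018.
\bibitem{grid} G. Notarstefano and G. Parlangeli, ``Controllability and observability of grid graphs via reduction and symmetries,'' arXiv:1203.0129, 2012.
\bibitem{wan} Z. Wan and H. Zhang, ``Observable sets for Schr\"odinger equations on combinatorial graphs,'' arXiv:2511.10358, 2025.
\bibitem{munch} F. M\"unch, C. Seifert, P. Stollmann, and M. Tautenhahn, ``On controllability, observability and stabilizability of the heat equation on discrete graphs,'' arXiv:2601.20594, 2026.
\bibitem{bourroux} Y. Bourroux, P. Jaming, and Y. Wang, ``Approximate null-controllability of discrete heat equations with potentials on lattices,'' arXiv:2603.12765, 2026.
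\bibitem{aq1} M. L. Agranovsky and E. T. Quinto, ``Injectivity sets for the Radon transform over circles and complete systems of radial functions,'' \emph{J. Funct. Anal.}, vol. 139, pp. 383--414, 1996.
\bibitem{aq2} M. L. Agranovsky and E. T. Quinto, ``Geometry of stationary sets for the wave equation in $\mathbb{R}^n$: the case of finitely supported initial data,'' \emph{Duke Math. J.}, vol. 107, pp. 57--84, 2001.
\bibitem{agr} M. L. Agranovsky, ``Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbb{R}^3$,'' arXiv:1504.01250, 2015.
\bibitem{lp} V. Ya. Lin and A. Pinkus, ``Approximation of multivariate functions,'' in \emph{Advances in Computational Mathematics}. World Scientific, 1994.
\bibitem{watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
\bibitem{kolchin} E. R. Kolchin, ``Algebraic groups and algebraic dependence,'' \emph{Amer. J. Math.}, vol. 90, pp. 1151--1164, 1968.
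\bibitem{niven} I. Niven, \emph{Irrational Numbers}. Mathematical Association of America, 1956.
\bibitem{lw} M. L\"uscher and P. Weisz, ``Coordinate space methods for the evaluation of Feynman diagrams in lattice field theories,'' \emph{Nucl. Phys. B}, vol. 445, pp. 429--450, 1995.
\end{thebibliography}

\end{document}
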